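\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Exposure Price of Signed Paths: Exact Limits of\\
Negative-Shifted Gradient Flow under Every Shift Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Early-stopped negative-shifted gradient descent cancels the implicit ridge
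penalty created by many weak directions. When the signal occupies several
spectral scales, the risk bound of Zhao (2026) pays a squared logarithm for
exposing those directions to noise. We determine how much of this price can be
removed. With a constant shift, none can: the bound is exact, including its
constant. We then let the shift follow any real schedule, chosen with knowledge
of the data and the truth. For every head spectrum and signal, the best loss is
governed by the square of a delay, defined by a weighted Zolotarev problem.
Each of a few separated spikes \(\lambda\) adds \(2/\lambda\) to the delay.
When the spikes fill an interval \([\lambda_-,\lambda_+]\), no schedule removes
the squared logarithm, and the best one gains exactly the factor
\(\KK(\lambda_-/\lambda_+)^2\), where \(\KK\) is the complete elliptic
integral. The obstruction is that all these paths have positive responses.
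One subtraction escapes it: the combination \(2\beta_t-\beta_{2t}\) of two
points on the original path asymptotically matches the best vector in the row
space.
\end{abstract}

\section{Introduction}

In overparameterized regression, a long tail of weak covariates adds a floor
\(a\) to the sample Gram matrix. The floor shrinks the signal-bearing head as a
ridge penalty would \citep{TB}. \citet{Zhao} removes this shrinkage by running
\[
\dot\beta_s=b-(\widehat\Sigma-\nu I)\beta_s,\qquad \beta_0=0,\qquad
b=X^\top y/n,\quad \widehat\Sigma=X^\top X/n,
\]
with a shift \(\nu\) too large for the flow to converge, and stopping it early.
This negative-shifted gradient flow (NS-GF) beats every stable negative-ridge
estimator by a polynomial factor.

The guarantee depends on the shape of the head. Let \(\tau\) be the sum of the
squared tail eigenvalues divided by \(n\), let \(\sigma^2\) be the noise
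variance, and put \(v=\sigma^2\tau\) and \(L=\frac12\log(1/v)\). A head with one
level is recovered with risk \(O(v)\). For a head spread over
\([\lambda_-,\lambda_+]\), the flow is run at \(\nu=a\) until time
\(L/\lambda_-\). Noise accumulates in the tail throughout, and the bound contains
the term \(vL^2/\lambda_-^2\). No lower bound for the signed path accompanies
it. The logarithm could therefore come from the tuning, from the use of a single
shift, or from the statistical problem itself.

We separate these possibilities by computing the optimum at each level.
Table~\ref{tab} collects the answers. The main result concerns a shift
\(\nu(s)\) that varies freely in time. This class contains weight decay of
either sign, feedback rules and validation-based selection. Its lower bound also
covers averaging and rescaling of iterates.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
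Estimators & Signal-bearing spikes & Best loss, up to \(1+\oP(1)\)\\
\midrule
One shift & at both \(\lambda_-\) and \(\lambda_+\) & \(vL^2/\lambda_-^2\)\\
Any schedule & filling \([\lambda_-,\lambda_+]\)
 & \(vL^2/\{\lambda_-\KK(\lambda_-/\lambda_+)\}^2\)\\
Any schedule & \(m\) separated levels \(\ell_j\), \(1\ll m\ll L\)
 & \(v\,(\sum_j2/\ell_j)^2\)\\
Any row-space vector & arbitrary, with energies \(\Theta_j\)
 & \(\tau\sum_j\Theta_j/\lambda_j^2\)\\
\bottomrule
\end{tabular}
\caption{Exact limits under the conditions of Section~\ref{sec:gauss}.}
\label{tab}
\end{table}

\noindent\textbf{Positioning.}
The closest work is \citet{Zhao}, from which we take the algorithm and the
model. Instance-wise comparisons for unshifted gradient descent are due to
\citet{Wu}. \citet{Kim} make them tight up to constants and show that principal
component regression dominates all monotone shrinkage filters. Those filters
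take values in \([0,1]\), so they cannot cancel the floor. \citet{SLR} describe
learning-rate schedules as spectral filters, and \citet{Freeman} studies
rescaling of the ridgeless estimator. Optimal unconstrained filters in
proportional limits are studied by \citet{LMS} and \citet{LGH}. \citet{RS}
compute the best row-space predictor in a stylized one-spike model; the last row
of Table~\ref{tab} is the several-spike counterpart of their value. We know of
no earlier lower bound over signed schedules.

The analysis draws on classical approximation theory. Our rational products are
the error factors of the ADI iteration \citep{Wachspress}. Zolotarev's problem
minimizes the number of factors, and its solution uses the condenser measure
that appears below \citep{ST}. Likewise, \citet{BH} approximate \(1/x\) by
exponential sums with few terms. The cost here is different: it is the total
mass of the representing measure. Extremal masses under exact interpolation
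belong to Markov--Krein theory \citep{KS}, and \citet{BG} study the stability of
extrapolating completely monotone functions. Our construction uses inequalities
for exponential sums of the kind found in \citet{BEZ}, and we prove the
versions we need.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{The floor-critical path is the best constant-shift path.}
Two distinct spikes already force the loss \(vL^2/\lambda_-^2\)
(Theorem~\ref{thm:const}).
\item \textbf{An instance-wise law for all schedules.}
The optimal loss is of order \(vD_n^2\), where \(D_n\) is an explicit
deterministic delay. The constant is exactly one when \(D_n\to\infty\).
Discrete steps that do not overshoot can gain at most a further factor four
(Theorem~\ref{thm:sched}).
\item \textbf{An optimal estimator on the same path.}
The combination \(2\beta_t-\beta_{2t}\) attains the row-space optimum, whose
leading term does not involve the noise (Theorem~\ref{thm:row}).
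\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:geom} states two deterministic results that identify exposure
with delay. Section~\ref{sec:gauss} gives their statistical consequences. All
proofs are in the appendices.

\section{Scheduled paths, positive responses, and delay geometry}
\label{sec:geom}

Let \(K=XX^\top/n\) have largest eigenvalue \(\widehat\mu_1\), and put
\(A=K-aI\). An estimator has \emph{response} \(g\) if it equals
\(\widehat\beta_g=n^{-1}X^\top g(A)y\). In the model of Section~\ref{sec:gauss},
most eigenvalues of \(A\) are near zero, and the rest are near the head
eigenvalues. A good response therefore has \(g(x)\approx1/x\) on the head and a
small \emph{exposure} \(g(0)\).

A \emph{scheduled flow} is the solution at a finite time \(t\) of
\begin{equation}\label{eq:flow}
\dot\beta_s=b-\{\widehat\Sigma-\nu(s)I\}\beta_s,\qquad\beta_0=0,
\end{equation}
where \(\nu\) is any real integrable function. A \emph{scheduled descent} is a
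finite run, from \(\beta_0=0\), of
\begin{equation}\label{eq:gd}
\beta_{i+1}=\beta_i+\eta_i\{b-(\widehat\Sigma-\nu_iI)\beta_i\},
\qquad \eta_i\ge0,\quad \nu_i\in\R,\quad \eta_i(\widehat\mu_1-\nu_i)\le1 .
\end{equation}
The last condition says that no step overshoots. It holds for every candidate in
Algorithm~1 of \citet{Zhao}. For \(\Lambda>0\), let \(\Cone_\Lambda\) be the
convex cone of entire functions
\[
g(x)=\sum_{j\ge0}c_j(\Lambda-x)^j,\qquad c_j\ge0 .
\]

\begin{proposition}[Scheduled paths have positive responses]\label{prop:pos}
The flow \eqref{eq:flow} has response
\begin{equation}\label{eq:resp}
g(x)=\int_0^te^{-xs}W(s)\,ds,\qquad
W(s)=\exp\int_{t-s}^t\{\nu(r)-a\}\,dr,
\end{equation}
which lies in \(\Cone_\Lambda\) for every \(\Lambda>0\). The response of
\eqref{eq:gd} lies in \(\Cone_\Lambda\) whenever
\(0<\Lambda\le\widehat\mu_1-a\).
\end{proposition}

\subsection{Exposure versus delay}

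Fix \(\mathcal I=[\lambda_-,\lambda_+]\) with \(0<\lambda_-<\lambda_+\). For a
probability measure \(\Theta\) on \(\mathcal I\), write \(\|\cdot\|_\Theta\) for
the \(L^2(\Theta)\) norm. Given nodes \(\mathbf x=(x_1,\ldots,x_N)\), with
repetition allowed, define
\begin{equation}\label{eq:delay}
B_{\mathbf x}(z)=\prod_{i=1}^N\frac{x_i-z}{x_i+z},\qquad
D_\Theta(\delta)=\min\Big\{\sum_{i=1}^N\frac2{x_i}:\ N\ge1,\
\mathbf x\in\mathcal I^N,\ \|B_{\mathbf x}\|_\Theta\le\delta\Big\}.
\end{equation}
We call \(D=\sum_i2/x_i\) the \emph{delay} of the nodes, because
\(B_{\mathbf x}(z)=e^{-Dz+O(z^3)}\) near zero. An extra node multiplies
\(|B_{\mathbf x}|\) on \(\mathcal I\) by at most
\((\lambda_+-\lambda_-)/(\lambda_++\lambda_-)<1\). Hence, for \(s\ge0\),
\begin{equation}\label{eq:slow}
D_\Theta(\delta e^{-s})\le D_\Theta(\delta)+C(1+s),\qquad
2/\lambda_+\le D_\Theta(e^{-s})\le C(1+s),
\end{equation}
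where \(C\) depends only on \(\mathcal I\).

\begin{proposition}[Exposure is at least the delay]\label{prop:lower}
Fix \(\Lambda\ge3\lambda_+/4\). Let \(\Theta^{(n)}\) be probability measures on
\(\mathcal I\), and let \(\delta_n>0\), \(w_n\ge0\), \(M_n\to\infty\) and
\(w_nM_n\to0\). If \(g_n\in\Cone_\Lambda\) satisfy \(g_n(w_n)\le M_n\) and
\(\|1-xg_n\|_{\Theta^{(n)}}\le\delta_ne^{o(M_n)}\), then
\[
\Big(1-\frac{\lambda_+}{2\Lambda}\Big)D_{\Theta^{(n)}}(\delta_n)
\le(1+o(1))M_n .
\]
\end{proposition}

The proof views \(1-zg(z)\) as an analytic function on a half-plane. If it is
small on the head, it must decay like \(e^{-D\re z}\) near the origin. After
rescaling time, this forces the measure that represents \(g\) to agree with
Lebesgue measure up to time \(D\). A positive measure cannot cancel that mass
later. The next result shows that almost no additional mass is needed.

\begin{proposition}[A schedule attains the delay]\label{prop:upper}
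For each \(\epsilon>0\) there are \(N_0\) and \(c>0\) with the following
property. Let \(\mathbf x\in\mathcal I^N\) have \(N\ge N_0\) and delay \(D\).
There is a schedule on \([0,t]\), \(t=(1+\epsilon)D\), such that
\(|\nu-a|\le e^{-cD}\), \(|W-1|\le e^{-cD}\), and
\[
|1-zg(z)|\le2|B_{\mathbf x}(z)|\qquad(\re z>0).
\]
\end{proposition}

\section{Gaussian head--tail models: the exact loss of signed paths}
\label{sec:gauss}

\noindent\textbf{Shared Gaussian framework.}
The rows of \(X\in\R^{n\times p}\) are independent \(N(0,\Sigma)\), where
\(\Sigma=\operatorname{diag}(\lambda_1\ge\cdots\ge\lambda_p)\). The response is
\(y=X\beta^\star+\varepsilon\), with independent
\(\varepsilon\sim N(0,\sigma^2I_n)\). The signal is supported on the first \(k\)
coordinates, and its energies \(\Theta_j=\lambda_j(\beta_j^\star)^2\) are
normalized to sum to one. The values \(\lambda_1=\lambda_+\) and
\(\lambda_k=\lambda_-\) are fixed. Everything else may vary with \(n\). Put
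\[
\begin{gathered}
a=\frac1n\sum_{j>k}\lambda_j,\qquad S_m=\sum_{j>m}\lambda_j^2,\qquad
\tau=\frac{S_k}n,\qquad v=\sigma^2\tau,\qquad L=\frac12\log\frac1v,\\
\Theta=\sum_{j\le k}\Theta_j\delta_{\lambda_j},\qquad D_n=D_\Theta(\sqrt v).
\end{gathered}
\]

\begin{assumption}[Diffuse, dominant tail]\label{ass}
The noise level \(\sigma\) is bounded away from zero, and
\[
v\to0,\qquad k/n=o(\tau),\qquad \lambda_{k+1}\log^2(1/\tau)\to0,\qquad
S_{k+n}/S_k\to1 .
\]
\end{assumption}

The second condition makes tail exposure dominate the head variance
\(\sigma^2k/n\). For \(a,\sigma\asymp1\), the assumption holds for a flat tail of
level \(\lambda_T\to0\) when \(k=o(n\lambda_T)\). It also holds for the power-law
tails of \citet[Corollary~13]{Zhao} of dimension \(n^q\) with \(q<2\).

We use the realized loss \(\Loss(\beta)=\|\beta-\beta^\star\|_\Sigma^2\). Let
\(\Loss^\star_{\rm const}\), \(\Loss^\star_{\rm sched}\),
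\(\Loss^\star_{\rm disc}\) and \(\Loss^\star_{\rm row}\) be its infima over,
respectively, flows with constant \(\nu\in\R\), scheduled flows, scheduled
descents, and the row space of \(X\). The infima are taken after \((X,y)\) is
drawn, so the lower bounds apply to every tuning rule.

\subsection{Case I: One shift}

\begin{theorem}[Exact loss of NS-GF]\label{thm:const}
Under Assumption~\ref{ass}, suppose that for every \(\epsilon>0\) both
\([\lambda_-,\lambda_-+\epsilon]\) and \([\lambda_+-\epsilon,\lambda_+]\) have
\(\Theta\)-mass at least \(e^{-o(L)}\). Then
\[
\Loss^\star_{\rm const}=(1+\oP(1))\frac{vL^2}{\lambda_-^2},
\]
and the choice \(\nu=a\), \(t=L/\lambda_-\) attains this value.
\end{theorem}

This is asymptotically the term \(V_{T,k}L_k^2\) of
\citet[Theorem~11]{Zhao}. That upper bound also contains a term of order
\(\lambda_{k+1}^2\), which can be polynomially larger for power-law tails.
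Theorem~\ref{thm:const} shows that it can be dropped under
Assumption~\ref{ass}.

\subsection{Case II: Arbitrary schedules}

\begin{theorem}[Delay law for scheduled paths]\label{thm:sched}
Under Assumption~\ref{ass}, with probability tending to one,
\(\Loss^\star_{\rm sched}\asymp\Loss^\star_{\rm disc}\asymp vD_n^2\). If
\(D_n\to\infty\), then
\[
\Loss^\star_{\rm sched}=(1+\oP(1))\,vD_n^2,\qquad
\Loss^\star_{\rm disc}\ge(\tfrac14-\oP(1))\,vD_n^2 .
\]
In that case, for each \(\epsilon>0\), a deterministic schedule with
\(t=(1+\epsilon)D_n\) and \(|\nu-a|\le e^{-c_\epsilon D_n}\) has loss at most
\(\{(1+\epsilon)^2+\oP(1)\}vD_n^2\). Each lower bound also holds for all finite
nonnegative linear combinations of estimators in its class.
\end{theorem}

No condition is placed on how the signal is spread over the head. We now
evaluate the delay in two regimes. Write
\[
\KK=\KK(\lambda_-/\lambda_+),\qquad
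\KK(r)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-r^2u^2)}}>\frac\pi2 .
\]

\begin{corollary}[Spikes that fill an interval]\label{cor:dense}
Under Assumption~\ref{ass}, every head has
\(D_n\le(1+o(1))L/(\lambda_-\KK)\). Suppose that, for some \(h_n=o(1/L)\), every
subinterval of \(\mathcal I\) of length \(h_n\) has \(\Theta\)-mass at least
\(e^{-o(L)}\), uniformly. Then equality holds, and
\[
\Loss^\star_{\rm sched}=(1+\oP(1))\frac{vL^2}{\lambda_-^2\KK^2},\qquad
\frac{\Loss^\star_{\rm const}}{\Loss^\star_{\rm sched}}
\xrightarrow{\ \mathbb P\ }\KK^2 .
\]
\end{corollary}

The gain always exceeds \(\pi^2/4\). It is approached by schedules that differ
from the constant \(a\) only by a positive power of \(v\). No larger change to
the schedule improves on it.

\begin{corollary}[Separated spikes]\label{cor:sparse}
Under Assumption~\ref{ass}, let \(\Theta\) have \(m\) atoms
\(\ell_1,\ldots,\ell_m\). If \(m=O(1)\), then
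\(\Loss^\star_{\rm sched}\asymp v\) with probability tending to one. Suppose
instead that \(m\to\infty\), \(m=o(L)\), each atom has mass at least \(e^{-L}\),
and the atoms are \(c_0/m\)-separated for a fixed \(c_0>0\). Then
\[
\Loss^\star_{\rm sched}=(1+\oP(1))\,v\Big(\sum_{j=1}^m\frac2{\ell_j}\Big)^2 .
\]
\end{corollary}

For \(k\) equally spaced spikes of equal energy, Corollary~\ref{cor:sparse}
applies when \(k\ll L\), and Corollary~\ref{cor:dense} applies when \(k\gg L\).
Scheduling thus changes the rate for fewer than logarithmically many scales, and
only the constant for more.

\subsection{From the lower bounds to an optimal estimator}

At \(\nu=a\), the head of \(\beta_t\) settles exponentially fast, while the tail
noise grows linearly in \(t\). Extrapolating back to time zero keeps the first
and cancels the second. This is a form of Richardson extrapolation; see
\citet{Bach} for other uses in learning.

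\begin{theorem}[One subtraction attains the row-space optimum]\label{thm:row}
Under Assumption~\ref{ass}, put \(J=\sum_{j\le k}\Theta_j/\lambda_j^2\). Then
\(\Loss^\star_{\rm row}=(1+\oP(1))J\tau\). Suppose also that
\begin{equation}\label{eq:noise}
\sigma^2\Big\{\frac k{n\tau}+(\lambda_{k+1}^2+\tau)\log^4\frac1\tau\Big\}\to0,
\end{equation}
which is automatic for bounded \(\sigma\). For the flow with \(\nu=a\) and
\(t=(2/\lambda_-)\log(1/\tau)\),
\[
\Loss(2\beta_t-\beta_{2t})=(1+\oP(1))J\tau .
\]
\end{theorem}

\noindent\textbf{A polynomial gap at large noise.}
Take \(k=2\), \(a\asymp1\), a flat tail with \(\tau\asymp n^{-\zeta}\), and
\(\sigma^2=\tau^{-\alpha}\), where \(0<\zeta<1/2\) and \(0<\alpha<1\). Every
scheduled path has loss at least of order \(\tau^{1-\alpha}\), whereas
\(2\beta_t-\beta_{2t}\) has loss of order \(\tau\). As in the separation of
principal component regression from gradient descent by \citet{Kim}, the gain
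comes from discarding tail variance.

\section{Discussion}

For a heterogeneous head and bounded noise, the rate of NS-GF can be improved
within the row space by exactly a squared logarithm. Whether a schedule can
realize that improvement is decided by the delay of the signal.

\noindent\textbf{Tuning.}
The schedule in Theorem~\ref{thm:sched} uses the head spectrum and energies. Its
role is to show that the lower bound is exact. The estimator in
Theorem~\ref{thm:row} has the same two parameters as NS-GF, so the hold-out
inequality of \citet[Theorem~15]{Zhao} applies to it unchanged.

\noindent\textbf{What remains open.}
We determine the discrete optimum only within a factor four. The results are
asymptotic, and they assume a gapped spectrum with a head of fixed condition
number.

\appendix

\section{Proofs of the deterministic response facts}

Let \(\HH=\{\re z>0\}\), with Green function
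\(G(z,\alpha)=\log|(z+\bar\alpha)/(z-\alpha)|\). Since
\(|z+\bar\alpha|^2-|z-\alpha|^2=4\re z\re\alpha\),
\begin{equation}\label{eq:green}
\frac{2\re z\,\re\alpha}{|z+\bar\alpha|^2}\le G(z,\alpha)
\le\frac{2\re z\,\re\alpha}{|z-\alpha|^2}.
\end{equation}
A finite Blaschke product \(B\) on \(\HH\) with zeros \(\alpha\) has
\(-\log|B|=\sum_\alpha G(\cdot,\alpha)\). Its delay is
\(\sum_\alpha2\re(1/\alpha)\).

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Variation of constants and the identity
\(e^{-s\widehat\Sigma}X^\top=e^{-as}X^\top e^{-sA}\) give \eqref{eq:resp}.
Expanding \(e^{-xs}=e^{-\Lambda s}e^{(\Lambda-x)s}\) shows that
\(g\in\Cone_\Lambda\). For \eqref{eq:gd}, \(g_0=0\) and
\[
g_{i+1}(x)=\big[\{1-\eta_i(\Lambda+a-\nu_i)\}+\eta_i(\Lambda-x)\big]g_i(x)+\eta_i .
\]
All coefficients are nonnegative when \(\Lambda+a\le\widehat\mu_1\).
\end{proof}

\begin{lemma}[Moving zeros to an interval]\label{lem:sweep}
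Fix a compact interval \(\mathcal J\subset(0,\infty)\) and \(\epsilon>0\). There
is \(C\) such that, for every finite Blaschke product \(B\) of delay \(D\), some
nodes \(\mathbf x\) in \(\mathcal J\) have delay at most \((1+\epsilon)^3D+C\)
and satisfy \(|B_{\mathbf x}|\le|B|\) on \(\mathcal J\).
\end{lemma}

\begin{proof}
Let \(p(\zeta)\) be the point of \(\mathcal J\) nearest to \(\zeta\in\HH\). For
\(x\in\mathcal J\),
\begin{equation}\label{eq:clip}
G(x,\zeta)\le G(x,\re\zeta)\le G(x,p(\zeta)).
\end{equation}
Choose a closed rectangle \(\mathcal R\subset\HH\) with \(\mathcal J\) in its
interior, so close to \(\mathcal J\) that
\(1/p(\zeta)\le(1+\epsilon)\re(1/\zeta)\) on \(\mathcal R\).

We first sweep the zeros outside \(\mathcal R\) onto its boundary. For such a
zero \(\alpha\), let \(\omega_\alpha\) be the harmonic measure of
\(\HH\setminus\mathcal R\) at \(\alpha\), restricted to \(\partial\mathcal R\).
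For \(x\in\mathcal J\), the function \(G(x,\cdot)\) is bounded and harmonic in
this domain, and it vanishes on the imaginary axis and at infinity. The function
\(\re(1/\zeta)\) is nonnegative and harmonic. The maximum principle gives
\[
G(x,\alpha)=\int G(x,\zeta)\,d\omega_\alpha(\zeta),\qquad
\re\frac1\alpha\ge\int\re\frac1\zeta\,d\omega_\alpha(\zeta).
\]
Put \(\omega=\sum_{\alpha\notin\mathcal R}\omega_\alpha\). Both integrands are
continuous and positive on \(\mathcal J\times\partial\mathcal R\). So
\(\partial\mathcal R\) splits into finitely many arcs, independent of \(B\), on
each of which they vary by at most a factor \(1+\epsilon\) for every \(x\).

Replace the outside zeros by \(\lceil(1+\epsilon)\omega(\text{arc})\rceil\) zeros
at one point of each arc. This does not increase \(|B|\) on \(\mathcal J\), and
the delay becomes at most \((1+\epsilon)^2D+C\). All zeros now lie in
\(\mathcal R\). Apply \(p\) to them and use \eqref{eq:clip}, adding one node if
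there are none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We suppress the index \(n\).

\emph{Step 1: reduction to a Blaschke product.}
Put \(\kappa=1/\{2(\Lambda-w)\}\) and \(\phi(z)=w+z/(1+\kappa z)\). The map
\(\phi\) takes \(\HH\) onto the disc \(|x-\Lambda|<\Lambda-w\), and
\begin{equation}\label{eq:series}
g(\phi(z))=\sum_{j\ge0}d_j\Big(\frac{1-\kappa z}{1+\kappa z}\Big)^j,
\qquad d_j\ge0,\quad\sum_jd_j=g(w)\le M .
\end{equation}
Define
\[
f(z)=\frac{1-\phi(z)g(\phi(z))}{2(1+Mz)} .
\]
On \(\HH\) we have \(|\phi(z)g(\phi(z))|\le(w+|z|)M\) and
\(\sqrt2\,|1+Mz|\ge1+M|z|\). Since \(wM\to0\), for large \(n\) this gives
\(|f|\le1\) on \(\HH\) and \(|f(z_0)|\ge1/5\) at \(z_0=1/(4M)\).

The intervals \(\mathcal I'=\phi^{-1}(\mathcal I)\) converge to a compact
interval in \((0,\infty)\). By Carath\'eodory's theorem, an analytic function
bounded by one is a locally uniform limit of finite Blaschke products
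\citep[Theorem~I.2.1]{Garnett}. Choose such a product \(B\) with
\(|B-f|\le\min(\delta,1/n)\) on \(\mathcal I'\) and on
\(\{\zeta/M:|\zeta|\le n,\ \re\zeta\ge1/n\}\). Then
\begin{equation}\label{eq:Bsmall}
\|B\circ\phi^{-1}\|_\Theta\le\delta e^{o(M)},\qquad|B(z_0)|\ge1/6 .
\end{equation}

\emph{Step 2: zeros near the origin do not help.}
Call a zero \emph{near} if \(|\alpha|\le M^{-1/2}\). For such a zero,
\eqref{eq:green} gives \(G(z_0,\alpha)\ge\re\alpha/8\). Hence
\(\sum_{\rm near}\re\alpha\le8\log6\). The upper bound in \eqref{eq:green} then
gives \(\sum_{\rm near}G(x,\alpha)\le C\) on \(\mathcal I'\). Let \(B_1\) be the
product over the remaining zeros, and let \(D_1\) be its delay. The first bound
in \eqref{eq:Bsmall} still holds for \(B_1\).

\emph{Step 3: positivity gives \(D_1\le(1+o(1))M\).}
Suppose that \(D_1\ge dM\) along a subsequence, for some \(d>1\). For fixed
\(\zeta\in\HH\), every zero of \(B_1\) satisfies
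\(|\zeta/M+\bar\alpha|\le|\alpha|(1+|\zeta|M^{-1/2})\). By \eqref{eq:green},
\begin{equation}\label{eq:decay}
\limsup|f(\zeta/M)|\le\limsup|B_1(\zeta/M)|\le e^{-d\re\zeta}.
\end{equation}
Let \(\rho_n\) place mass \(d_j/M\) at the point \(2\kappa j/M\). Along a further
subsequence, \(\rho_n\) converges vaguely to a positive measure \(\rho\) on
\([0,\infty)\) of mass at most one. By \eqref{eq:series},
\(M^{-1}g(\phi(\zeta/M))=\int e^{-\zeta_ns}d\rho_n(s)\) for some
\(\zeta_n\to\zeta\). This converges to \(\int e^{-\zeta s}d\rho(s)\). Also
\(M\phi(\zeta/M)\to\zeta\). Thus, for the signed measure \(\vartheta=ds-\rho\) on
\([0,\infty)\), inequality \eqref{eq:decay} yields
\[
\Big|\int e^{-\zeta s}\,d\vartheta(s)\Big|\le4e^{-d\re\zeta}\qquad(\re\zeta\ge1).
\]
Let \(\psi\) be smooth with compact support in \((0,d')\), \(d'<d\), and put
\(\Psi(\zeta)=\int e^{\zeta s}\psi(s)\,ds\). Then
\(|\Psi(\zeta)|\le Ce^{d'\re\zeta}/|\zeta|^2\). Fourier inversion on the line
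\(\zeta=\xi+iy\) gives
\[
\Big|\int\psi\,d\vartheta\Big|
=\frac1{2\pi}\Big|\int_\R\Psi(\zeta)\int e^{-\zeta s}d\vartheta(s)\,dy\Big|
\le Ce^{-(d-d')\xi}.
\]
Letting \(\xi\to\infty\) shows that \(\rho\) is Lebesgue measure on \((0,d)\).
Its mass then exceeds one, a contradiction.

\emph{Step 4: return to \(\mathcal I\).}
Fix \(\epsilon>0\). Take a fixed interval \(\mathcal J\) that, for large \(n\),
contains \(\mathcal I'\) and has endpoints within a factor \(1+\epsilon\) of
those of \(\mathcal I'\). Apply Lemma~\ref{lem:sweep} to \(B_1\), and move each
node to the nearest point of \(\mathcal I'\). By \eqref{eq:clip}, the resulting
nodes \(\mathbf x'\) satisfy \(|B_{\mathbf x'}|\le|B_1|\) on \(\mathcal I'\).
Their delay is at most \((1+\epsilon)^4D_1+C\).

Set \(x_i=\phi(x_i')\in\mathcal I\). Since \(\phi\) maps \(\HH\) into itself, the
Schwarz--Pick lemma gives \(|B_{\mathbf x}\circ\phi|\le|B_{\mathbf x'}|\). Hence
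\(\|B_{\mathbf x}\|_\Theta\le\delta e^{o(M)}\). Moreover,
\(1/x_i'=1/(x_i-w)-\kappa\ge(1-\kappa\lambda_+)/x_i\). With \eqref{eq:slow}, this
gives
\[
(1-\kappa\lambda_+)D_\Theta(\delta)\le(1+\epsilon)^4D_1+o(M).
\]
Use Step 3 and \(\kappa\to1/(2\Lambda)\), then let \(\epsilon\downarrow0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let \(\mathcal P\) be the \(N\)-dimensional space of real solutions of
\(\prod_i(d/ds+x_i)p=0\), with the \(L^2(0,\infty)\) norm. Note that
\(N\asymp D\). We construct a density near one on \([0,t]\) that integrates every
\(p\in\mathcal P\) as Lebesgue measure on \([0,\infty)\) does.

\emph{Step 1: pointwise bounds.}
Differentiation \(\partial\) on \(\mathcal P\) has eigenvalues \(-x_i\), and
\(-\langle(\partial+\partial^*)p,p\rangle=p(0)^2\). So
\(-(\partial+\partial^*)\) is positive semidefinite with trace
\(2\sum_ix_i\le2\lambda_+N\). In an orthonormal basis that makes \(\partial\)
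triangular, \(\|\partial\|_F\le\|\partial+\partial^*\|_F\). Since \(\mathcal P\)
is translation invariant,
\begin{equation}\label{eq:markov}
\|p\|_\infty^2\le2\lambda_+N\|p\|^2,\qquad\|p'\|\le2\lambda_+N\|p\| .
\end{equation}

\emph{Step 2: little mass lies beyond the delay.}
The Laplace transforms of \(\mathcal P\) are the functions
\(\widehat p(z)=Q(z)/\prod_i(x_i+z)\) with \(\deg Q<N\). Hence
\(\widehat p(z)=B_{\mathbf x}(z)\widehat p_1(-z)\) for some
\(p_1\in\mathcal P\). Since \(|B_{\mathbf x}|=1\) on the imaginary axis,
\(\|p_1\|=\|p\|\). Fix \(\xi\in(0,\lambda_-)\) with
\((1-\xi/\lambda_-)^{-1}\le1+\epsilon/2\). On the line \(\re z=-\xi\),
\[
|B_{\mathbf x}(z)|\le\prod_i\frac{x_i+\xi}{x_i-\xi}\le e^{(1+\epsilon/2)\xi D}.
\]
Plancherel's theorem on this line gives
\[
\|e^{\xi s}p\|\le e^{(1+\epsilon/2)\xi D}\|e^{-\xi s}p_1\|
\le e^{(1+\epsilon/2)\xi D}\|p\|.
\]
With \(t=(1+\epsilon)D\), Cauchy--Schwarz yields
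\begin{equation}\label{eq:range}
\|p\|_{L^2(t,\infty)}+\|p\|_{L^1(t,\infty)}\le Ce^{-\epsilon\xi D/2}\|p\| .
\end{equation}

\emph{Step 3: the schedule.}
Put \(\chi(s)=\min(1,8\lambda_+Ns)\). For large \(N\), \eqref{eq:markov} and
\eqref{eq:range} give \(\int_0^t\chi p^2\ge\|p\|^2/2\). So there is
\(q\in\mathcal P\) with
\[
\int_0^t\chi qp=\int_t^\infty p\quad(p\in\mathcal P),\qquad
\|q\|\le Ce^{-\epsilon\xi D/2}.
\]
Let \(W=1+\chi q\). Then \(W(0)=1\), and by \eqref{eq:markov} both \(|W-1|\) and
\(|W'|\) are at most \(CN^{3/2}e^{-\epsilon\xi D/2}\). The schedule
\(\nu(t-s)=a+W'(s)/W(s)\) produces this \(W\) in \eqref{eq:resp} and obeys the
stated bounds.

Finally, \(\int_0^tWp=\int_0^\infty p\) on \(\mathcal P\). Thus \(1-zg(z)\)
vanishes at every node, with multiplicity. Integration by parts gives
\[
1-zg(z)=W(t)e^{-zt}-\int_0^te^{-zs}W'(s)\,ds,
\]
which has modulus at most \(2\) on \(\HH\) for large \(N\). Dividing out the
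zeros by the Schwarz lemma completes the proof.
\end{proof}

\section{Reduction of the Gaussian model to scalar responses}

Write \(X/\sqrt n=Z\Sigma^{1/2}\), so that the columns \(z_j\) of
\(Z=[Z_H\ Z_T]\) are independent \(N(0,I_n/n)\). Split
\(\Sigma=\operatorname{diag}(\Sigma_H,\Sigma_T)\) after coordinate \(k\), and put
\[
\theta=\Sigma_H^{1/2}\beta_H^\star,\qquad
\bar\varepsilon=\varepsilon/\sqrt n,\qquad
E=Z_T\Sigma_TZ_T^\top-aI,\qquad K_2=Z_T\Sigma_T^2Z_T^\top .
\]
Then \(A=Z_H\Sigma_HZ_H^\top+E\). The row-space vector \(X^\top u/\sqrt n\) has
loss
\begin{equation}\label{eq:loss}
\|\Sigma_HZ_H^\top u-\theta\|^2+u^\top K_2u .
\end{equation}
The estimator \(\widehat\beta_g\) corresponds to
\(u=g(A)(Z_H\theta+\bar\varepsilon)\), and we write \(\Loss(g)\) for its loss.

Let \(w=C_0(\lambda_{k+1}+\sqrt\tau)\) for a large constant \(C_0\), so that
\(w\log^2(1/\tau)\to0\). Let \(\Gamma\) be the circle with diameter
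\([\lambda_-/2,5\lambda_+/4]\), and put \(\|g\|_\Gamma=\max_\Gamma|g|\). Let
\(P_1\) be the spectral projector of \(A\) inside \(\Gamma\), and
\(P_0=I-P_1\).

\begin{lemma}[Gaussian event]\label{lem:event}
Under Assumption~\ref{ass}, there is an event \(\mathcal E\) of probability
tending to one on which the following hold, with deterministic \(o(1)\) terms:
\begin{gather}
\|Z_H^\top Z_H-I\|\le\sqrt\tau,\quad\|E\|\le w,\quad
\|EZ_H\|\le C\sqrt\tau,\quad\|Z_H^\top EZ_H\|\le\tau,\label{eq:E1}\\
(1-o(1))\tau I\preceq K_2\preceq w^2I,\quad
\|Z_H^\top K_2Z_H\|\le(1+o(1))\tau,\quad\tr K_2=(1+o(1))n\tau,\label{eq:E2}\\
\|P_1\bar\varepsilon\|^2\le v,\qquad
\|P_0\bar\varepsilon\|=(1+o(1))\sigma.\label{eq:E3}
\end{gather}
The projector \(P_1\) has rank \(k\), the other eigenvalues of \(A\) lie in
\([-w,w]\), and \(\widehat\mu_1-a=\lambda_++o(1)\). For every entire \(g\),
\begin{equation}\label{eq:inter}
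\|g(A)P_1Z_H-Z_Hg(\Sigma_H)\|\le C\sqrt\tau\,\|g\|_\Gamma,\qquad
\|P_0Z_H\|\le C\sqrt\tau .
\end{equation}
\end{lemma}

\begin{proof}
We use the standard weighted Gram bound \citep[Lemma~26]{Zhao}. Let
\(\gamma_j\ge0\), and let \(U\in\R^{n\times q}\) have orthonormal columns and be
independent of the \(z_j\) in the sum. With probability at least \(1-2e^{-s}\),
\[
\Big\|\sum_j\gamma_j\big(U^\top z_jz_j^\top U-I_q/n\big)\Big\|
\le\frac Cn\Big\{\Big((q+s)\sum_j\gamma_j^2\Big)^{1/2}+(q+s)\max_j\gamma_j\Big\}.
\]
Take \(q=s=n\). The tail weights \(\lambda_j\) and \(\lambda_j^2\) give
\(\|E\|\le w\) and \(\|K_2\|\le w^2\). For \(j>k+n\) we have
\(\lambda_j^2\le(S_k-S_{k+n})/n=o(\tau)\). Keeping only these terms of \(K_2\)
gives its lower bound. The trace of \(K_2\) has mean \(n\tau\) and variance at
most \(2(n\tau)^2/n\).

Next choose \(s\to\infty\) with \((k+s)/n=o(\tau)\). Gaussian singular-value
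concentration gives the first bound in \eqref{eq:E1}. Let \(U\) span the columns
of \(Z_H\). The Gram bound gives \(\|U^\top EU\|=o(\tau)\) and
\(\|U^\top K_2U-\tau I\|=o(\tau)\). Also
\[
(I-UU^\top)EU=\{(I-UU^\top)Z_T\}\{\Sigma_TZ_T^\top U\}.
\]
Given \(U\), the two factors are independent. The second has rank at most \(k\)
and norm \(\|U^\top K_2U\|^{1/2}\). On its range, the first has norm at most
\(3\) with probability tending to one. This proves \eqref{eq:E1} and
\eqref{eq:E2}.

Weyl's inequality gives the claims about eigenvalues. Given \(X\), the squared
norms in \eqref{eq:E3} are \(\sigma^2/n\) times chi-square variables with \(k\)
and \(n-k\) degrees of freedom. So \eqref{eq:E3} follows from \(k/n=o(\tau)\).

Finally, \(R=AZ_H-Z_H\Sigma_H\) has norm at most \(C\sqrt\tau\) by
\eqref{eq:E1}, and
\[
(z-A)^{-1}Z_H-Z_H(z-\Sigma_H)^{-1}=(z-A)^{-1}R\,(z-\Sigma_H)^{-1}.
\]
Both resolvents are bounded on \(\Gamma\). Integrating against \(g\) gives the
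first part of \eqref{eq:inter}, and \(g=1\) gives the second.
\end{proof}

\begin{lemma}[Loss controls exposure and residual]\label{lem:low}
Fix \(\Lambda\ge3\lambda_+/4\). On \(\mathcal E\), simultaneously for all
\(g\in\Cone_\Lambda\),
\[
v\,g(w)^2\le(1+o(1))\Loss(g),\qquad\|1-xg\|_\Theta^2\le C\Loss(g).
\]
\end{lemma}

\begin{proof}
Positivity of the coefficients gives \(g\ge g(w)\ge0\) on \([-w,w]\), and
\(\|g\|_\Gamma\le g(w)\). By \eqref{eq:loss} and \eqref{eq:E2},
\(\tau\|u\|^2\le(1+o(1))\Loss(g)\). By \eqref{eq:E3} and \eqref{eq:inter},
\[
\|u\|\ge g(w)\|P_0(Z_H\theta+\bar\varepsilon)\|=(1+o(1))\sigma g(w).
\]
This proves the first claim. For the second, write
\(u=g(A)P_1Z_H\theta+g(A)P_1\bar\varepsilon+P_0u\). Lemma~\ref{lem:event} gives
\[
\|\Sigma_HZ_H^\top u-\Sigma_Hg(\Sigma_H)\theta\|
\le C(\sqrt\tau+\sqrt v)\|g\|_\Gamma+C\sqrt\tau\|u\|\le C\sqrt{\Loss(g)},
\]
where we used \(\tau\le Cv\). Now apply \eqref{eq:loss} and
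\(\|\theta-\Sigma_Hg(\Sigma_H)\theta\|=\|1-xg\|_\Theta\).
\end{proof}

\begin{lemma}[Loss of a deterministic response]\label{lem:up}
Let \(g=g_n\) be deterministic real entire functions with \(\|g\|_\Gamma=O(1)\)
and \(M:=\max_{[-w,w]}|g|=O(\log(1/\tau))\). Put \(u_0=g(A)Z_H\theta\) and
\(e_H=\|\Sigma_HZ_H^\top u_0-\theta\|\). Then
\(e_H\le\|1-xg\|_\Theta+C\sqrt\tau\) on \(\mathcal E\), and
\[
\sqrt{\Loss(g)}\le e_H+\sqrt\tau\{\|g\|_\Theta+\oP(1)\}
+O_{\mathbb P}(\sigma\sqrt{k/n})+(1+\oP(1))\sqrt v\,M .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:inter},
\begin{equation}\label{eq:u0}
u_0=Z_Hg(\Sigma_H)\theta+r+P_0u_0,\qquad
\|r\|\le C\sqrt\tau,\quad\|P_0u_0\|\le CM\sqrt\tau .
\end{equation}
Since \(\|Z_H^\top P_0u_0\|\le CM\tau\), the bound on \(e_H\) follows. By
\eqref{eq:E2} and \(w(1+M)\to0\), we also have
\(\|K_2^{1/2}u_0\|\le\sqrt\tau\{\|g\|_\Theta+o(1)\}\).

The noise adds \(\Sigma Z^\top g(A)\bar\varepsilon\) to
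\(\Sigma^{1/2}\widehat\beta_g\). The matrix \(Z\Sigma^2Z^\top\) has bounded norm
and trace \((1+o(1))n\tau\). So the part of the noise passing through \(P_1\) has
norm \(O_{\mathbb P}(\sigma\sqrt{k/n})\). Given a design satisfying
\eqref{eq:E1}--\eqref{eq:E2}, the squared norm of the part passing through
\(P_0\) is a Gaussian quadratic form. Its mean is at most \((1+o(1))vM^2\), and
its variance is at most \(C(vM^2)^2/(n\tau)\). Since \(n\tau\to\infty\),
Chebyshev's inequality completes the proof.
\end{proof}

In particular, consider a deterministic flow with \(W\le2\) and \(t=O(L)\). Then
\(\|g\|_\Gamma\le4/\lambda_-\) and \(M\le e^{wt}t\max W\), so
\begin{equation}\label{eq:flowup}
\sqrt{\Loss(g)}\le\|1-xg\|_\Theta+(C+\oP(1))\sqrt v+(1+\oP(1))\sqrt v\,t\max W .
\end{equation}

\section{Proofs for the Gaussian head--tail cases}

\subsection{Case I: one shift}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
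At \(\nu=a\) and \(t=L/\lambda_-\), we have \(W=1\) and
\(0\le1-xg(x)=e^{-tx}\le\sqrt v\) on \(\mathcal I\). The upper bound follows from
\eqref{eq:flowup}.

For the lower bound, work on \(\mathcal E\), and consider any \((\nu,t)\) with
loss at most \(vL^2/\lambda_-^2\). Put \(\Delta=\nu-a\) and
\[
r(x)=\frac1x-g(x)=\frac{e^{-xt}}x-\int_0^te^{-xs}(e^{\Delta s}-1)\,ds .
\]
Fix \(0<\epsilon<(\lambda_+-\lambda_-)/3\). By Lemma~\ref{lem:low} and the mass
condition, there are \(x_1\le\lambda_-+\epsilon\) and
\(x_2\ge\lambda_+-\epsilon\) in \(\mathcal I\) with \(|r(x_i)|\le\eta\). Here
\(\eta=e^{-(1-o(1))L}\) does not depend on \((\nu,t)\). We claim that
\begin{equation}\label{eq:claim}
e^{-x_1t}\le C\eta,\qquad\Delta\ge-C\eta .
\end{equation}

If \(\Delta\le0\), then \(r(x_1)\) is a sum of two nonnegative terms. The first
gives \(e^{-x_1t}\le C\eta\), so \(t\ge1\). The second, restricted to \([0,1]\),
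gives \(|\Delta|\le C\eta\).

If \(\Delta>0\), the integral \(\int_0^te^{x(t-s)}(e^{\Delta s}-1)\,ds\)
increases with \(x\). Hence
\[
2\eta e^{x_2t}\ge e^{x_1t}r(x_1)-e^{x_2t}r(x_2)\ge1/x_1-1/x_2,
\]
which forces \(t\ge cL\). The bound at \(x_2\) now gives
\(\Delta\le C(\eta+e^{-x_2t})=o(1)\). The bound at \(x_1\) gives
\[
\frac{e^{-x_1t}}{x_1}\le\eta+\frac{\Delta}{x_1(x_1-\Delta)}
\le C(\eta+e^{-x_2t}).
\]
Since \(e^{-x_2t}=o(e^{-x_1t})\), this proves \eqref{eq:claim}.

Thus \(t\ge(1-o(1))L/x_1\). Because \((w+C\eta)L\to0\),
\[
g(w)=\int_0^te^{(\Delta-w)s}\,ds\ge(1-o(1))\frac L{\lambda_-+\epsilon}.
\]
Apply Lemma~\ref{lem:low} and let \(\epsilon\downarrow0\).
\end{proof}

\subsection{Case II: arbitrary schedules}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
By \eqref{eq:slow}, \(D_n=O(L)\), and hence \(wD_n\to0\).

\emph{Upper bounds.}
Take nodes attaining \(D_n\). If \(D_n\to\infty\), there are eventually at least
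\(N_0\) of them. Proposition~\ref{prop:upper} gives a flow with
\(\|1-xg\|_\Theta\le2\sqrt v\), \(\max W\to1\) and \(t=(1+\epsilon)D_n\). Its
loss is bounded by \eqref{eq:flowup}. In general, add \(N_0\) nodes and take
\(\epsilon=1\). The same argument gives loss at most \(CvD_n^2\). For fixed data,
Euler schemes that use cell averages of \(\nu\) converge to the flow, and they
satisfy \eqref{eq:gd} once the mesh is fine. Thus
\(\Loss^\star_{\rm disc}\le\Loss^\star_{\rm sched}\).

\emph{Lower bounds.}
Fix \(\Lambda\ge3\lambda_+/4\) and
\(0<\gamma_0<\gamma_1<\gamma:=1-\lambda_+/(2\Lambda)\). Let \(D_n\to\infty\).
Suppose that, for infinitely many \(n\), some outcome in \(\mathcal E\) and some
\(g_n\in\Cone_\Lambda\) have \(\Loss(g_n)\le\gamma_0^2vD_n^2\). With
\(M_n=\gamma_1D_n\), Lemma~\ref{lem:low} gives
\[
g_n(w)\le M_n,\qquad\|1-xg_n\|_\Theta\le C\sqrt v\,D_n=\sqrt v\,e^{o(M_n)} .
\]
Proposition~\ref{prop:lower} then yields \(\gamma\le\gamma_1\), a contradiction.
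So on \(\mathcal E\),
\[
\inf_{g\in\Cone_\Lambda}\Loss(g)\ge(\gamma^2-o(1))\,vD_n^2 .
\]
By Proposition~\ref{prop:pos}, we may take \(\Lambda\) arbitrarily large for
flows, so that \(\gamma\to1\). For descents we may let
\(\Lambda\uparrow\lambda_+\), so that \(\gamma\to1/2\). Nonnegative combinations
stay in the cone.

For bounded \(D_n\), suppose that \(\Loss(g)\le v\). Then
\(\|1-xg\|_\Theta\le1/2\), so \(g(w)\ge\max_{\mathcal I}|g|\ge1/(2\lambda_+)\).
Lemma~\ref{lem:low} gives \(\Loss(g)\ge cv\). Every subsequence has a further
subsequence on which \(D_n\) is bounded or diverges, so the order bound holds in
general.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Define a measure on \(\mathcal I\) and its continuous Green potential by
\[
\mu(ds)=\frac{\lambda_+}{\pi\KK}\,
\frac{ds}{\sqrt{(s^2-\lambda_-^2)(\lambda_+^2-s^2)}},\qquad
U(z)=\int G(z,s)\,\mu(ds).
\]
For real \(x\), \(U'(x)=\mathrm{p.v.}\int2s(s^2-x^2)^{-1}\mu(ds)\). In the
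variable \(s^2\), this is the Cauchy transform of an arcsine law. Thus \(U'=0\)
inside \(\mathcal I\), and
\[
U'(x)=\frac{\lambda_+}{\KK\sqrt{(\lambda_-^2-x^2)(\lambda_+^2-x^2)}}
\qquad(0\le x<\lambda_-).
\]
Integrating from \(U(0)=0\) gives
\[
U=1\ \text{ on }\mathcal I,\qquad
\int\frac2s\,\mu(ds)=U'(0)=\frac1{\lambda_-\KK}.
\]

For the upper bound, choose nodes with
\(L^{-1}\sum_i\delta_{x_i}\to(1+\epsilon)\mu\) weakly. If \(y_n\to y\) in
\(\mathcal I\), truncating \(G\) and using monotone convergence gives
\(\liminf L^{-1}\sum_iG(y_n,x_i)\ge(1+\epsilon)U(y)\). By compactness,
\(|B_{\mathbf x}|\le e^{-L}\) on \(\mathcal I\) for large \(n\). The delay is
\((1+\epsilon+o(1))L/(\lambda_-\KK)\).

For the lower bound, take nodes attaining \(D_n\). Their number is \(N=O(L)\).
The equation \(B_{\mathbf x}^2=e^{-2(1-\epsilon)L}\) has at most \(2N\) roots, so
\[
F_n=\{x\in\mathcal I:|B_{\mathbf x}(x)|>e^{-(1-\epsilon)L}\}
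\]
is a union of at most \(2N+1\) intervals. Markov's inequality gives
\(\Theta(F_n)\le e^{-2\epsilon L}\). Hence each interval eventually has length at
most \(h_n\), and the Lebesgue measure of \(F_n\) tends to zero.

Fix \(x_0\in(0,\lambda_-)\). Let \(\omega\) be the harmonic measure of
\(\HH\setminus\mathcal I\) at \(x_0\), restricted to \(\mathcal I\). Its mass is
\(U(x_0)\). It is absolutely continuous, being dominated by the harmonic measure
of the plane slit along \(\mathcal I\). So \(\omega(F_n)\to0\). The function
\(-\log|B_{\mathbf x}|\) is nonnegative and superharmonic, which gives
\[
(1-\epsilon)L\{U(x_0)-o(1)\}\le-\log|B_{\mathbf x}(x_0)|
=\sum_i\log\frac{x_i+x_0}{x_i-x_0}\le\frac{x_0D_n}{1-x_0/\lambda_-}.
\]
Let \(n\to\infty\), and then \(x_0,\epsilon\downarrow0\). We obtain
\(\liminf D_n/L\ge U'(0)\). Theorems~\ref{thm:const} and~\ref{thm:sched} now give
the two limits.
\end{proof}

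\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Placing a node at each atom gives \(D_n\le\sum_j2/\ell_j\). With
Theorem~\ref{thm:sched}, this settles the case \(m=O(1)\).

Otherwise, take optimal nodes, whose number is \(N\le Cm\). The mass condition
gives \(\sum_iG(\ell_j,x_i)\ge L/2\) for every \(j\). Call an atom
\emph{uncovered} if no node lies within \(c_0/(3m)\) of it. By separation, each
node satisfies
\[
\sum_{j\text{ uncovered}}G(\ell_j,x_i)\le2\sum_{r=1}^m\log\frac{Cm}r\le Cm .
\]
Summing over nodes shows that at most \(Cm^2/L=o(m)\) atoms are uncovered.
Distinct covered atoms have distinct nearby nodes. Therefore
\(D_n\ge(1-o(1))\sum_j2/\ell_j\), and Theorem~\ref{thm:sched} applies.
\end{proof}

\subsection{The row-space optimum}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
Work on \(\mathcal E\). With \(d=Z_H^\top u\), the loss \eqref{eq:loss} is at
least \(\|\Sigma_Hd-\theta\|^2+\tau'\|d\|^2\), where \(\tau'=(1-o(1))\tau\). The
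minimum over \(d\) is
\[
\sum_j\frac{\Theta_j\tau'}{\lambda_j^2+\tau'}=(1-o(1))J\tau .
\]
The oracle choice \(u=Z_H(Z_H^\top Z_H)^{-1}\Sigma_H^{-1}\theta\) has zero head
error, and by \eqref{eq:E2} its loss is at most \((1+o(1))J\tau\).

The response of \(2\beta_t-\beta_{2t}\) is \(g(x)=(1-e^{-tx})^2/x\). It satisfies
\(\|g\|_\Gamma\le8/\lambda_-\) and \(M\le2t^2w=o(1)\). Also
\(|1-xg(x)|\le2\tau\) for \(x\ge\lambda_-/2\), so \(\|g\|_\Theta^2=J+o(1)\). By
\eqref{eq:noise}, the last two terms in Lemma~\ref{lem:up} are
\(\oP(\sqrt\tau)\). It remains to show that \(e_H=o(\sqrt\tau)\).

From \(A=Z_H\Sigma_HZ_H^\top+E\),
\[
Z_H^\top Z_H(\Sigma_HZ_H^\top u_0-\theta)
=-Z_H^\top\{I-Ag(A)\}Z_H\theta-Z_H^\top Eu_0 .
\]
Splitting along \(P_1\) and \(P_0\) bounds the first term on the right by
\(C\tau+C\|P_0Z_H\|^2\le C\tau\). By \eqref{eq:u0} and \eqref{eq:E1}, the second
is at most \(C\|Z_H^\top EZ_H\|+C\sqrt\tau\|EZ_H\|\le C\tau\). Hence
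\(e_H=O(\tau)\).
\end{proof}

\end{document}
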